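\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Search}{\mathit{Search}}
\newcommand{\Raise}{\mathit{Raise}}
\newcommand{\Lower}{\mathit{Lower}}
\newcommand{\Smooth}{\mathit{Smooth}}

\title{A Sharp Locality Threshold for Balanced Dispersion\\ of Many Agents on $\ell$-Bounded Dynamic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-balanced dispersion, $k=pn+q$ mobile agents ($0\le q<n$) must spread over $n$ nodes so that every node holds $p$ or $p+1$ of them. Saxena, Kaur and Mondal solved this problem with global communication on dynamic graphs that stay connected and miss at most $\ell$ edges per round. They asked how far messages really have to travel.

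We study this question for deterministic agents that have 1-hop visibility and know $n$, $k$ and $\ell$. For $p>2\ell$ we find a sharp threshold: a communication radius independent of $n$ suffices if and only if $\ell\le q\le n-\ell$. Inside this range, radius $12\ell+1$ is sufficient and radius $\Omega(\ell)$ is necessary. Outside it, the radius must exceed $n/(\ell+1)-4$. The same holds for every $p\ge1$ when $q\le n/2$.

We also determine what a given radius $d\ge1$ can achieve. If $k\ge n+\ell$ and $\ell d\le n^2$, the best difference between the largest and the smallest load that can be guaranteed is $\Theta(\sqrt{\ell/d})$, up to an additive constant. Our algorithms start from any configuration of an unknown anonymous graph and take $O(kn^{2\ell+2})$ rounds.

\medskip
\noindent\emph{Keywords:} Mobile agents, Dispersion, Load balancing, Dynamic graphs, Locality
\end{abstract}

\section{Introduction}

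Dispersion, introduced by Augustine and Moses \cite{AM}, asks mobile agents to move to distinct nodes of a graph. Saxena, Kaur and Mondal \cite{SKM} extended it to any number of agents in a way that turns it into load balancing with indivisible loads. The \emph{load} of a node is the number of agents on it.

\begin{definition}[$k$-balanced dispersion \cite{SKM}]
Write $k=pn+q$ with $0\le q<n$. A configuration of $k$ agents on $n$ nodes is \emph{balanced} if $q$ nodes have load $p+1$ and the others have load $p$. The agents solve $k$-balanced dispersion if they reach a balanced configuration and terminate there.
\end{definition}

We consider networks in which an adversary removes up to $\ell$ edges in each round, keeping the graph connected. Agents that see their neighbours and communicate globally can always solve the problem there, whereas face-to-face communication sometimes fails \cite{SKM}. The communication radii between these two extremes were left open.

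One might expect exact balance to require global communication, since the last surplus agent can be far from the last free place. We show that, once the average load is at least $2\ell+1$, this depends only on the residue $q$. If $k$ is at distance less than $\ell$ from a multiple of $n$, messages must travel $\Omega(n/\ell)$ hops. Otherwise $\Theta(\ell)$ hops are necessary and sufficient, however large the network is. So for fixed $\ell$, one additional agent can lower the required radius from linear in $n$ to a constant.

The threshold has a simple explanation. The adversary can keep $\ell$ agents out of place, and our algorithm prevents it from doing more. These last agents can be absorbed locally when the final configuration has $\ell$ units of freedom in each direction. The lower bound $\Omega(\ell)$ has a different source. We construct bounded-degree graphs on which the adversary can keep regrouping the nodes by load, so that heavy nodes stay far from light ones.

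\section{Model}

We use the model of \cite{SKM}, with known parameters. The communication radius, called $l$ there, is denoted by $d$ here. Throughout, $n\ge2$ and $\ell\ge1$.

\medskip
\noindent\textbf{Dynamic graph:} The \emph{footprint} is a simple connected graph $G=(V,E)$ with $n$ nodes. Nodes have neither identifiers nor storage. The edges at each node carry distinct port numbers, which never change. In round $r$, only the edges of a spanning subgraph $\mathcal G_r$, the \emph{snapshot}, are present.

\begin{definition}[\cite{GFMS}]
A dynamic graph is \emph{$\ell$-bounded 1-interval connected} if every snapshot is connected and lacks at most $\ell$ edges of $G$.
\end{definition}

\noindent\textbf{Agent:} The $k$ agents have distinct IDs, start at arbitrary nodes and run a deterministic algorithm. They know $n$, $k$, $\ell$ and $d$, but not $G$. We do not restrict memory or message size.

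\medskip
\noindent\textbf{Communication model:} With $d$-hop communication, a message reaches all agents within distance $d$ of its sender in the current snapshot. The case $d=0$ is face-to-face communication, and $d\ge n-1$ is global communication.

\medskip
\noindent\textbf{Visibility model:} Unless stated otherwise, agents have 1-hop visibility. An agent sees which edges at its node are present, the IDs on its node, and the IDs at the other end of each present edge. With 0-hop visibility it sees only the ports and the IDs at its own node.

\medskip
Rounds are synchronous, and each consists of three steps.
\begin{itemize}
\item \textbf{Communicate:} Every agent sends a message that depends on its memory and on what it sees.
\item \textbf{Compute:} Every agent updates its memory and chooses a port or decides to stay.
\item \textbf{Move:} Every agent that chose the port of a present edge crosses that edge.
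\end{itemize}

Our lower bounds use only the following consequence of the model. They therefore also hold when nodes have identifiers and storage and agents know $G$.

\begin{observation}\label{obs}
Fix the state of the system at the beginning of a round, and let $H$ and $H'$ be two possible snapshots. Suppose they have the same edges at every node within distance $d+1$ of $v$ in $H$. Then the agents on $v$ make the same moves in $H$ and in $H'$.
\end{observation}

We write $x(v)$ for the current load of $v$, $x(S)=\sum_{v\in S}x(v)$, and $a^+=\max\{a,0\}$. A \emph{hole} is a node of load $0$. The \emph{discrepancy} is the largest load minus the smallest. We put
\[
s=\min\{q,\,n-q\},
\]
the distance from $k$ to the nearest multiple of $n$.

\begin{definition}
Let $d^*(n,k,\ell)$ be the least $d$ such that some algorithm with 1-hop visibility and $d$-hop communication solves $k$-balanced dispersion on every $\ell$-bounded 1-interval connected graph with $n$ nodes, from every initial configuration.
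\end{definition}

\section{Related work}

Kshemkalyani, Molla and Sharma \cite{KMS} dispersed $k\le n$ agents on 1-interval connected graphs with global communication and 1-hop visibility. Their tool is the \emph{slide}, in which every node of a path, except the last, forwards one agent in the same round. We use slides too. Saxena, Kaur and Mondal extended this algorithm to all $k$, which gives $d^*\le n-1$.

\begin{theorem}[\cite{SKM}, Section 7]
With 1-hop visibility and global communication, $k$-balanced dispersion is solvable in $O(k)$ rounds on $\ell$-bounded 1-interval connected graphs.
\end{theorem}

In the other direction, they proved $d^*\ge1$ in two cases: for $q=0$ and $n\ge4$, and for $q\ge5$ and $n\le\sqrt\ell$. For $\ell=1$ and $q\in\{1,2\}$, they gave an algorithm for co-located agents that needs only face-to-face communication and 0-hop visibility. Those agents are weaker than ours.

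Saxena and Mondal \cite[Theorem 5.1]{SM} later showed that $n-1$ agents need a radius of about half the dynamic diameter to explore a 1-interval connected graph. Their adversary prevents dispersion by reversing a long path whose middle cannot notice the change. The footprint is a clique and the snapshots are trees, so $\Theta(n^2)$ edges are missing.

In load balancing, Gilbert, Meir, Paz and Schwartzman \cite[Theorem 15]{GMPS} proved that an adversary can hold the discrepancy of indivisible loads at $n-1$ against every matching-based algorithm. It keeps re-sorting a path, and the proof tracks prefix sums of the loads. Section~\ref{sec:radius} borrows the reversal from \cite{SM} and the prefix sums from \cite{GMPS}. Both earlier arguments rely on a complete footprint. Our construction needs only $O(d)$ missing edges to defeat radius $d$.

Gotoh, Flocchini, Masuzawa and Santoro \cite{GFMS} explore $\ell$-bounded 1-interval connected graphs with $O(\ell)$ agents, by letting one agent wait at a missing edge while the others continue. The algorithm of \cite{SKM} for $\ell=1$ likewise has one group that waits and one that detours. Our procedure $\Search$ is a recursive form of this idea. Edge cuts with two connected sides, which we use in Section~\ref{sec:residue}, also appear in work on the number of agents needed for broadcast \cite{MRS}.

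\section{Our contribution}

Let $k=pn+q$ with $p\ge1$. Below, $\gamma>0$ is an absolute constant.

\begin{enumerate}
\item If $s<\ell$, then $d^*>n/(s+2)-4\ge n/(\ell+1)-4$ (Theorem~\ref{thm:residue}).
\item If $\ell\le n$, then $d^*>\gamma\ell-1$ for every residue, already on footprints of bounded degree (Theorem~\ref{thm:radius}).
\item If $s\ge\ell$, and $p>2\ell$ or $q\le n/2$, then $d^*\le12\ell+1$. In the remaining cases with $s\ge\ell$ we prove only $d^*\le10\ell\lceil n/(n-q)\rceil$. The algorithm takes $O(kn^{2\ell+2})$ rounds (Theorem~\ref{thm:algo}).
\item If $d\ge1$, $k\ge n+\ell$ and $\ell d\le n^2$, the least discrepancy that can be guaranteed with radius $d$ lies between $\gamma\sqrt{\ell/d}-1$ and $4\sqrt{\ell/d}+3$ (Theorem~\ref{thm:disc}).
\end{enumerate}

Table~\ref{tab} compares the first three results with those of \cite{SKM}.

\begin{table}[ht]
\centering
\caption{The radius $d^*$ for $p\ge1$, when $p>2\ell$ or $q\le n/2$.}\label{tab}
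\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Necessary}} & \multicolumn{2}{c|}{\textbf{Sufficient}}\\
\hline
\textbf{Residue} & \cite{SKM} & This work & \cite{SKM} & This work\\
\hline\hline
$s<\ell$ & $\ge1$ in some cases & $>n/(s+2)-4$ & global & --\\
\hline
$s\ge\ell$ & -- & $>\gamma\ell-1$ & global & $12\ell+1$\\
\hline
\end{tabular}
\end{table}

\section{Impossibility when $k$ is close to a multiple of $n$}\label{sec:residue}

The key idea is a count. Over all balanced configurations, the load of a fixed set $S$ takes at most $s+1$ values. Suppose $S$ is attached to the rest of the graph by $s+2$ edges that are far apart. To be sure of changing $x(S)$, the agents must use all of these edges. The adversary can then choose among too many outcomes.

\begin{lemma}\label{lem:count}
Let $j\ge1$, let $J$ be a set of $j$ consecutive integers, and let $X\notin J$ and $f_1,\dots,f_{j+1}$ be integers. Then $X-\sum_{i\in I}f_i\notin J$ for some nonempty $I\subseteq\{1,\dots,j+1\}$.
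\end{lemma}

\begin{proof}
Suppose not, and assume by symmetry that $X>\max J$. The singletons $I=\{i\}$ show that every $f_i$ is positive. Then the sets $I=\{1,\dots,i\}$ give $j+1$ distinct elements of $J$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:residue}
Let $p\ge1$, $s<\ell$ and $0\le d\le n/(s+2)-4$. No algorithm with 1-hop visibility and $d$-hop communication solves $k$-balanced dispersion on all $\ell$-bounded 1-interval connected graphs with $n$ nodes, even if the agents start on one node.
\end{theorem}

\begin{proof}
Put $z=\lceil d/2\rceil+1$, so that $d+2\le2z\le d+3$. The footprint consists of two nodes $a,a'$ joined by $s+2$ internally disjoint paths. Path $i$ has a distinguished edge $e_i$, with at least $z$ interior nodes of the path on each side of it. This requires $2+2z(s+2)\le(d+4)(s+2)\le n$ nodes, and any remaining nodes lengthen one path. For $i\ne j$, a path from an end of $e_i$ to an end of $e_j$ passes through $a$ or $a'$. It therefore has length at least $2z\ge d+2$.

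Let $S$ be the component of $a$ after all the $e_i$ are deleted. Let $J$ be the set of integers in $[\,p|S|,\,p|S|+s\,]$ if $s=q$, and in $[\,(p+1)|S|-s,\,(p+1)|S|\,]$ otherwise. Then $|J|=s+1$, and $x(S)\in J$ in every balanced configuration. Place all agents on $a$. Since $p\ge1$ and $n-|S|>s$, we have $x(S)=k>\max J$ in both cases.

We show that the adversary can preserve $x(S)\notin J$. For a nonempty set $I$ of indices, let $H_I$ be the footprint without the edges $e_i$, $i\notin I$. This graph is connected and lacks at most $s+1\le\ell$ edges. Let $f_i$ be the net number of agents that would leave $S$ through $e_i$ in the current round if all edges were present. By Observation~\ref{obs}, the same net number leaves through $e_i$ in every $H_I$ with $i\in I$. Hence the snapshot $H_I$ changes the load of $S$ to $x(S)-\sum_{i\in I}f_i$. By Lemma~\ref{lem:count}, some $I$ keeps this load outside $J$. So the configuration is never balanced.
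\end{proof}

\begin{remark}
The same count shows that global communication cannot replace visibility when $\ell\ge2$ and $k\ge n\ge4$, whatever the residue. Take a path on $n-1$ nodes and a node $v$ adjacent to three of them, and place all $k\ge p+2$ agents on $v$. With 0-hop visibility and global communication, the attempted moves do not depend on the current snapshot. Lemma~\ref{lem:count} with $J=\{p,p+1\}$ then keeps $x(v)\notin J$ forever, using at most two missing edges per round.
\end{remark}

\section{Lower bound on the radius for every residue}\label{sec:radius}

In this section we show that $O(h^2(d+1))$ missing edges suffice to keep some load at distance $\Omega(h)$ from the average. The adversary arranges the nodes in $h$ groups of decreasing load and joins consecutive groups by long paths. It orients each path so that the agents crossing its middle move, on balance, towards the heavier group.

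The difficulty is that the groups change in every round, and yet they must stay connected in a sparse footprint. We achieve this by sorting only inside small layers, and by joining the layers according to a fault-tolerant graph.

\begin{theorem}[Alon and Chung \cite{AC}]\label{thm:AC}
There is a constant $A\ge1$ such that, for every $m\ge1$, some connected graph $Y$ with at most $Am$ vertices and maximum degree at most $A$ has the following property. After deleting any set of fewer than half of its vertices, $Y$ still contains a path with $m$ vertices.
\end{theorem}

This is the case $\varepsilon=1/2$ of their theorem. Connectivity can be assumed because adding the edges of a path through all vertices raises each degree by at most two.

Put $K=27A(A+1)$. Throughout this section, $h\ge2$ is an even integer with
\begin{equation}\label{eq:param}
Kh^2(d+1)\le\min\{\ell,k\}\qquad\text{and}\qquad Kh(d+1)\le n .
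\end{equation}

\medskip
\noindent\textbf{Construction of the footprint $G$:} Take the graph $Y$ for $m=d+3$, and let $L\le3A(d+1)$ be its number of vertices. Replace each vertex $y$ by a clique $U_y$ of $3h$ nodes, called a \emph{layer}. Join $U_y$ completely to $U_{y'}$ whenever $yy'$ is an edge of $Y$. The union $U$ of the layers has $3hL\le n$ nodes. The other nodes, if there are any, form a path $W$. Its first node $w$ is adjacent to all nodes of one layer $U_{y_0}$.

The maximum degree of $G$ is $O(h)$. The number of edges with an end in $U$ is at most
\[
\tfrac92h^2L+\tfrac92Ah^2L+3h\ \le\ 9(A+1)h^2L\ \le\ Kh^2(d+1)\ \le\ \ell .
\]
So every connected spanning subgraph that contains the path $W$ is a legal snapshot.

\medskip
\noindent\textbf{The invariant:} The \emph{surplus} of a set $S$ is $\sigma(S)=x(S)-|S|k/n$. For $0\le b\le h$, a \emph{$b$-set} consists of exactly $3b$ nodes from each layer, together with all or none of $W$. Let $\Phi(b)$ be the largest surplus of a $b$-set. The adversary will maintain
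\begin{equation}\label{eq:inv}
\Phi(b)\ \ge\ \beta(b):=\tfrac L4\,b(h-b)\qquad(0\le b\le h).
\end{equation}
The cases $b=0$ and $b=h$ always hold, because $\sigma(\emptyset)=\sigma(V)=0$.

At the beginning of a round, list each layer as $u_{y,1},\dots,u_{y,3h}$ in order of non-increasing load. Let $W^+=W$ if $\sigma(W)\ge0$, and $W^+=\emptyset$ otherwise. The maximum $\Phi(b)$ is attained by
\[
S_b=W^+\cup\{u_{y,j}: y\in V(Y),\ j\le3b\}.
\]
For $0<b<h$, the \emph{gap} $g_b(y)=x(u_{y,3b})-x(u_{y,3b+1})$ is a nonnegative integer.

\begin{lemma}\label{lem:path}
If \eqref{eq:inv} holds, then for every $0<b<h$ there is a path $Q_b$ in $Y$ with $m$ vertices such that $\Phi(b)-\sum_{y\in Q_b}g_b(y)\ge\beta(b)$.
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_yg_b(y)$. If $\Gamma<L/2$, fewer than half of the layers have a positive gap. Theorem~\ref{thm:AC} gives a path on which every gap is zero, and we take it as $Q_b$.

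Now let $\Gamma\ge L/2$. Each of $S_b\setminus S_{b-1}$ and $S_{b+1}\setminus S_b$ has three nodes in every layer $U_y$. Each of the first three exceeds each of the last three in load by at least $g_b(y)$. Hence
\[
2\Phi(b)-\Phi(b-1)-\Phi(b+1)=x(S_b\setminus S_{b-1})-x(S_{b+1}\setminus S_b)\ge3\Gamma .
\]
Since $\beta(b-1)+\beta(b+1)=2\beta(b)-L/2$, the invariant at $b-1$ and $b+1$ gives
\[
\Phi(b)\ge\beta(b)-\tfrac L4+\tfrac32\Gamma\ge\beta(b)+\Gamma .
\]
In this case any path with $m$ vertices will do.
\end{proof}

\noindent\textbf{Construction of the snapshot $\mathcal G_r$:} Assume \eqref{eq:inv} and fix paths $Q_b$ as in Lemma~\ref{lem:path}. The snapshot has exactly the following edges.
\begin{itemize}
\item \textbf{Spines.} For $1\le b\le h$, the nodes $u_{y,3b-1}$ are joined as a copy of $Y$, called spine $b$.
\item \textbf{Hairpins.} For $0<b<h$, write $Q_b=(y_1,\dots,y_m)$. Hairpin $b$ is the path
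\[
u_{y_m,3b},\ \dots,\ u_{y_1,3b},\ u_{y_1,3b+1},\ \dots,\ u_{y_m,3b+1}.
\]
Its middle edge $e_b$ joins $u_{y_1,3b}$ and $u_{y_1,3b+1}$.
\item \textbf{Attachments.} Both ends of hairpin $b$ lie in $U_{y_m}$. One end is joined to the node of spine $b$ in that layer, and the other to the node of spine $b+1$ in that layer. The hairpin is \emph{straight} if $u_{y_m,3b}$ is joined to spine $b$, and \emph{reversed} otherwise. We make this choice below.
\item \textbf{Leaves.} For $1\le b\le h$, each node $u_{y,3b-2}$ or $u_{y,3b}$ that lies on no hairpin is joined to $u_{y,3b-1}$.
\item \textbf{Tail.} If $W\neq\emptyset$, the edges of $W$ are present. The node $w$ is joined to the node of spine $1$ in $U_{y_0}$ if $W^+=W$, and to the node of spine $h$ in $U_{y_0}$ otherwise.
\end{itemize}
The spines and hairpins are pairwise disjoint and form a chain. So the snapshot is connected, and hence legal, for all $2^{h-1}$ choices of attachments.

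\begin{lemma}\label{lem:keep}
If \eqref{eq:inv} holds at the beginning of a round, the attachments can be chosen so that it holds at the end of the round.
\end{lemma}

\begin{proof}
Fix $0<b<h$. The edge $e_b$ is a bridge of the snapshot. If hairpin $b$ is straight, the side of $e_b$ containing spine $1$ is $S_b$. If it is reversed, that side is the set $S_b'$ obtained from $S_b$ by replacing $u_{y,3b}$ with $u_{y,3b+1}$ for all $y\in Q_b$. This does not depend on how the other hairpins are attached. Both sets are $b$-sets, and by Lemma~\ref{lem:path},
\[
\sigma(S_b)\ \ge\ \sigma(S'_b)=\Phi(b)-\sum_{y\in Q_b}g_b(y)\ \ge\ \beta(b).
\]

Since $m=d+3$, every node within distance $d+1$ of an end of $e_b$ is an interior node of hairpin $b$. By Observation~\ref{obs}, the net number $f_b$ of agents moving from $u_{y_1,3b}$ to $u_{y_1,3b+1}$ is the same for all choices of attachments.

If $f_b\le0$, make hairpin $b$ straight. Then $S_b$ gains $-f_b\ge0$ agents. If $f_b>0$, make it reversed. Then $S'_b$ gains $f_b$ agents. In either case some $b$-set ends the round with surplus at least $\beta(b)$. These choices can be made for all $b$ at once.
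\end{proof}

\begin{theorem}\label{thm:radius}
Let $h\ge2$ be even and satisfy \eqref{eq:param}, and place all agents on one node of $U$. For every algorithm with 1-hop visibility and $d$-hop communication, there is an $\ell$-bounded 1-interval connected graph with footprint $G$ in which, at all times, some load differs from $k/n$ by at least $h/24$.

In particular, if $\ell\le n\le k$, then $d^*(n,k,\ell)>\gamma\ell-1$, where $\gamma=1/(576K)$.
\end{theorem}

\begin{proof}
For $b\ge1$, take a $b$-set inside $U$ that contains the starting node. Its initial surplus is $k(1-3bL/n)\ge k(h-b)/h$. This is at least $\beta(b)$, because $k\ge Lh^2/4$ by \eqref{eq:param}. So \eqref{eq:inv} holds initially, and by Lemma~\ref{lem:keep} the adversary can keep it forever.

Thus some $(h/2)$-set $S$ always has surplus at least $Lh^2/16$. One of $S$ and $V\setminus S$ is a subset of $U$ with $3hL/2$ nodes, and $\sigma(V\setminus S)=-\sigma(S)$. The average load of that subset differs from $k/n$ by at least $h/24$.

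For the last claim, suppose $d+1\le\gamma\ell$. Then \eqref{eq:param} holds with $h=24$, so some load always differs from $k/n$ by at least $1$. This cannot happen in a balanced configuration.
\end{proof}

\section{$k$-balanced dispersion with local communication}\label{sec:algo}

\subsection{High-level idea}

The agents first occupy every node and agree on a quota of $p$ or $p+1$ for each node. The quotas add up to $k-\ell$. As long as some quota is unmet, at least $\ell+1$ agents are in excess. We show that $\ell$ missing edges cannot hold all of them back, so every quota is eventually met.

The adversary still decides where the last $\ell$ agents are. We therefore choose the nodes of quota $p$ in advance so that, in every possible snapshot, every node has many of them nearby. A few short slides then finish the task.

If $q$ is close to $n$, there are too few nodes of quota $p$ for this. We then exchange the roles of agents and vacancies. Several vacancies may gather on one node, and this is where we use $p>2\ell$.

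\subsection{The algorithm}

Whenever an occupied node has no \emph{resident}, its agent of smallest ID becomes the resident. It stays on the node until the last phase, stores the node's variables, and announces them in every round together with its view. The other agents on the node receive the same messages, so they can compute and follow its decisions. We may therefore treat occupied nodes as processors. All agents count rounds, and every procedure has a fixed duration.

\medskip
\noindent\textbf{Procedure $\Search$:} The input is a set $T$ of \emph{targets} that includes all holes, and some \emph{tokens} on the other nodes. Every resident knows whether its node is a target and how many tokens it holds. The set $T$ stays fixed during the procedure, so a hole that becomes occupied remains a target.

Tokens are counters kept by the residents, and they can be passed along present edges. A token that reaches a target is \emph{delivered} and takes no further part. Every other token is either \emph{free} or a \emph{guard} of some level. Initially all tokens are free.

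The call $\Search(-1)$ is a single round with no action of its own. For $j\ge0$, the call $\Search(j)$ has four steps, of which the second and the fourth take no time.
\begin{enumerate}
\item Erase all level-$j$ pointers and regard only the targets as marked. For $n$ rounds, every unmarked node that has a marked neighbour in the snapshot sets its level-$j$ pointer to the edge leading to one such neighbour. It is marked from the next round on.
\item Every node that has a free token turns one free token into a level-$j$ guard.
\item Call $\Search(j-1)$ exactly $n^2$ times. In every round of these calls, each level-$j$ guard crosses the level-$j$ pointer edge of its node if that edge is present. Whenever several level-$j$ guards end a round on the same node, all but one become free.
\item All level-$j$ guards become free.
\end{enumerate}
If $T=\emptyset$, no pointer is set and no token moves. Radius $d\ge1$ is enough for this procedure. Holes are recognized by sight, and the residents at both ends of an edge know, in the same round, which tokens cross it.

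\medskip
\noindent\textbf{Procedures $\Raise(c)$ and $\Lower(c)$:} Each node $v$ has an integer quota $c(v)\ge1$, known to its resident. Each procedure performs the following iteration $k$ times.
\begin{itemize}
\item In $\Raise(c)$, the targets are the nodes with $x(v)<c(v)$, and every other node has $x(v)-c(v)$ tokens. Run $\Search(\ell)$. Whenever a token moves from $u$ to $v$, a non-resident agent moves from $u$ to $v$.
\item In $\Lower(c)$, the targets are the nodes with $x(v)>c(v)$, and every other node has $c(v)-x(v)$ tokens. Run $\Search(\ell)$. Whenever a token moves from $u$ to $v$, a non-resident agent moves from $v$ to $u$.
\end{itemize}

\noindent\textbf{Procedure $\Smooth(R)$:} This procedure starts without holes, uses no residents and lasts $\ell(\ell+1)+1$ rounds. In each round, a node is named by the smallest ID on it. A \emph{candidate} is a simple path of at most $R$ present edges from a node $u$ to a node $v$ with $x(u)\ge x(v)+2$. Candidates are ordered lexicographically by their sequences of names. A candidate is \emph{selected} if it precedes every other candidate with which it shares a node. Along each selected candidate, every node but the last sends one agent to the next node.

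\medskip
\noindent\textbf{Main algorithm:} Assume $p\ge1$ and $\ell\le q\le n-\ell$. We are in the \emph{mirror case} if $p>2\ell$ and $q>n/2$, and in the \emph{direct case} otherwise. Put
\[
t=\begin{cases}\lceil n/(n-q)\rceil&\text{in the direct case,}\\ 2&\text{in the mirror case,}\end{cases}
\qquad R=2\ell(2t-1)+t-1 .
\]
\begin{itemize}
\item \textbf{Phase 1:} Run $\Raise(c)$ with $c\equiv1$.

\item \textbf{Phase 2:} In one round, every resident records the residents adjacent to it. For the next $n$ rounds, every resident forwards all records it knows. By a fixed rule, each resident then computes the following objects.
\begin{itemize}
\item A rooted spanning tree of the recorded snapshot.
\item A set $Z$, consisting of the root and a smallest one of the $t$ classes of nodes given by depth modulo $t$.
\item Disjoint sets $V_{\rm hi}$ and $V_{\rm lo}$ of sizes $q-\ell$ and $n-q-\ell$. We require $V_{\rm hi}\cap Z=\emptyset$ in the direct case, and $V_{\rm lo}\cap Z=\emptyset$ in the mirror case.
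\end{itemize}
Let $c_1$ equal $p+1$ on $V_{\rm hi}$ and $p$ elsewhere. Let $c_2$ equal $p$ on $V_{\rm lo}$ and $p+1$ elsewhere. Then $c_1\le c_2$, $c_1(V)=k-\ell$ and $c_2(V)=k+\ell$.

\item \textbf{Phase 3:} Run $\Raise(c_1)$. In the mirror case, then run $\Lower(c_2)$.

\item \textbf{Phase 4:} Run $\Smooth(R)$ and terminate.
\end{itemize}

\subsection{Correctness and analysis of the algorithm}

\begin{lemma}\label{lem:search}
$\Search(\ell)$ lasts at most $2n^{2\ell+2}$ rounds. If it starts with $T\ne\emptyset$ and at least $\ell+1$ tokens, it delivers a token.
\end{lemma}

\begin{proof}
The durations satisfy $\tau_{-1}=1$ and $\tau_j=n+n^2\tau_{j-1}$, which gives $\tau_j\le2n^{2j+2}$. For the second part we prove the following statement by induction on $j\ge-1$. The lemma is the case $j=\ell$, $F=\emptyset$.
\begin{quote}
Suppose a call of $\Search(j)$ starts with $\varphi$ free tokens, and all edges of a set $F$ are absent throughout the call. If $|F|\ge\ell-j$ and $|F|+\varphi\ge\ell+1$, then some token is delivered during the call.
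\end{quote}
For $j=-1$ the assumption cannot hold, since at most $\ell$ edges are absent in a round. Let $j\ge0$, and suppose that no token is delivered during the call.

While some node is unmarked in Step 1, connectivity gives a present edge from an unmarked node to a marked one. The unmarked end is not a target, so it has a resident and becomes marked. Hence every non-target gets a level-$j$ pointer. Pointers lead to nodes marked earlier, so they form a forest rooted at $T$, and distinct nodes have distinct pointer edges. Each pointer edge was present during Step 1, so none belongs to $F$.

Since $|F|\le\ell$, we have $\varphi\ge1$. So there is at least one level-$j$ guard throughout Step 3. The sum of the depths of these guards in the forest is less than $n^2$ at the start of Step 3. It never increases, and it decreases whenever one of them moves. Therefore, during one of the $n^2$ recursive calls, no level-$j$ guard moves.

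Let $g\ge1$ be the number of level-$j$ guards during that recursive call. They stand on distinct nodes, and their pointer edges are absent throughout it. Adding these edges to $F$ gives a set $F'$ with $|F'|=|F|+g\ge\ell-(j-1)$.

When that recursive call starts, there are no guards of level below $j$. No guard of level above $j$ is created during $\Search(j)$. So the number $\varphi'$ of free tokens is at least $\varphi-g$, and $|F'|+\varphi'\ge\ell+1$. By induction a token is delivered, a contradiction.
\end{proof}

For a quota function $c$, let $D^+=\sum_v(x(v)-c(v))^+$ and $D^-=\sum_v(c(v)-x(v))^+$. Their difference $D^+-D^-=k-c(V)$ does not change when agents move.

\begin{lemma}\label{lem:quota}
\begin{enumerate}
\item[(a)] If $c(V)\le k$, then $\Raise(c)$ ends with $D^-=0$ or $D^+\le\ell$. If $c(V)\le k-\ell$, it ends with $x\ge c$.
\item[(b)] Suppose there are no holes, $c(V)\ge k+\ell$, and initially $D^-<\min_vc(v)$. Then $\Lower(c)$ can be carried out, and it ends with $x\le c$.
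\end{enumerate}
\end{lemma}

\begin{proof}
(a) During an iteration, the load of a non-target is its quota plus its number of tokens. Hence a non-resident agent is available for every token that leaves it. Targets only gain agents. So $D^-$ never increases, and neither does $D^+$.

An iteration starts with $D^+$ tokens. If $D^->0$ and $D^+\ge\ell+1$, Lemma~\ref{lem:search} gives a delivery, and the first delivery decreases $D^-$. Initially $D^-\le c(V)\le k$, so $k$ iterations suffice. If $c(V)\le k-\ell$, then $D^->0$ implies $D^+\ge\ell+1$, so the procedure ends with $D^-=0$.

(b) Now the load of a non-target is its quota minus its number of tokens, and targets only lose agents. So $D^+$ and $D^-$ never increase. In particular, every iteration has fewer than $\min_vc(v)$ tokens.

Consider a node $v$ at the beginning of a round. Its load is at least $c(v)$ minus the number of tokens that are on $v$ or were delivered to $v$ in this iteration. It must send out one agent for each token that enters it in this round. All these tokens are distinct, so there are fewer than $c(v)$ of them. Thus $v$ can send the required agents and keep its resident.

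If $D^+>0$, an iteration starts with $D^-\ge D^++\ell\ge\ell+1$ tokens. By Lemma~\ref{lem:search} it decreases $D^+$. Initially $D^+\le k$, so the procedure ends with $D^+=0$.
\end{proof}

Call a configuration \emph{nearly balanced} if it has no hole and
\[
\sum_v(x(v)-p-1)^+\le\ell\qquad\text{and}\qquad\sum_v(p-x(v))^+\le\ell .
\]

\begin{lemma}\label{lem:smooth}
Let $d\ge2R-1$, and start $\Smooth(R)$ from a nearly balanced configuration. Then the agents can execute it, the configuration stays nearly balanced, and the discrepancy never increases. In at least one of its rounds there is no candidate.
\end{lemma}

\begin{proof}
All nodes are occupied and announce their views. So a node $v$ learns every present edge with an end within distance $d$ of $v$, together with the names and loads of both ends. Let $P$ be a candidate through $v$. Every edge of a candidate that meets $P$ has an end within distance $R+(R-1)\le d$ of $v$. Hence every node of $P$ decides correctly whether $P$ is selected.

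Selected candidates are node-disjoint, and the first candidate in the order, if there is one, is selected. A slide from $u$ to $v$ lowers $x(u)$ by one, raises $x(v)$ by one and changes no other load. Since $x(u)\ge x(v)+2$, it does not raise the maximum load, lower the minimum load, or increase $\sum_{v'}\psi(x(v'))$ for any convex $\psi$. Thus the configuration stays nearly balanced and its discrepancy does not increase.

Finally, let $\Psi=\sum_v(x(v)-p)(x(v)-p-1)$. A node of load $p+1+a$ or $p-a$, with $a\ge0$, contributes $a(a+1)$. So $0\le\Psi\le2\ell(\ell+1)$. A slide from $u$ to $v$ decreases $\Psi$ by $2(x(u)-x(v)-1)\ge2$. Hence at most $\ell(\ell+1)$ rounds have a candidate.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $Z$ and $R$ be as in the main algorithm. In every snapshot, every ball of radius $R$ either equals $V$ or contains at least $\ell+1$ nodes of $Z$.
\end{lemma}

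\begin{proof}
Suppose the ball around $u$ is not $V$. Then the snapshot contains a shortest path of length $R$ that starts at $u$. For $0\le i\le2\ell$, let $B_i$ be the ball of radius $t-1$ around the node of this path at distance $i(2t-1)$ from $u$. These $2\ell+1$ balls are pairwise disjoint and lie within distance $R$ of $u$.

From the centre of $B_i$, walk up the tree of Phase 2. In the footprint, this walk meets $Z$ within $t-1$ steps. So $B_i$ contains either a node of $Z$ or the lower end of a tree edge that is absent from the snapshot. The second alternative holds for at most $\ell$ of the balls.
\end{proof}

\begin{theorem}\label{thm:algo}
Let $p\ge1$ and $\ell\le q\le n-\ell$. With 1-hop visibility, the algorithm solves $k$-balanced dispersion on every $\ell$-bounded 1-interval connected graph, from every initial configuration, in $O(kn^{2\ell+2})$ rounds. Communication radius $12\ell+1$ suffices if $p>2\ell$ or $q\le n/2$. Radius $10\ell\lceil n/(n-q)\rceil$ suffices in all cases.
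\end{theorem}

\begin{proof}
Since $k\ge n+\ell$, Lemma~\ref{lem:quota}(a) shows that every node has a resident after Phase 1.

In Phase 2, connectivity makes each record reach a new node in every round until all nodes have it. This is the flooding argument of \cite{KLO}. So all residents learn the same snapshot and compute the same objects. The required sets exist because $|Z|\le1+n/t$. Indeed, in the direct case $|Z|\le1+n-q\le n-|V_{\rm hi}|$, and in the mirror case $|Z|\le1+n/2\le q+\ell=n-|V_{\rm lo}|$.

By Lemma~\ref{lem:quota}(a), $\Raise(c_1)$ ends with $x\ge c_1$. We now show that Phase 4 starts from a nearly balanced configuration, and that each of its rounds has a candidate unless the configuration is balanced.

\begin{itemize}
\item \textbf{Direct case.} We have $x\ge c_1$ and $x(V)-c_1(V)=\ell$, so the configuration is nearly balanced. Slides preserve $x\ge c_1$, because a node that loses an agent has load at least $p+2$. Hence at most $\ell$ nodes exceed their quota at any time. Since $c_1=p$ on $Z$, all but at most $\ell$ nodes of $Z$ have load $p$.

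If the configuration is not balanced, some node $u$ has load at least $p+2$. We claim that the ball of radius $R$ around $u$ contains a node of load $p$. If the ball is $V$, this holds because $k<(p+1)n$. Otherwise it follows from Lemma~\ref{lem:ball}. So a candidate exists.

\item \textbf{Mirror case.} After $\Raise(c_1)$,
\[
\sum_v(c_2(v)-x(v))^+\le c_2(V)-c_1(V)=2\ell<p\le\min_vc_2(v).
\]
By Lemma~\ref{lem:quota}(b), Phase 3 ends with $x\le c_2$ and without holes. As $c_2(V)-x(V)=\ell$, the configuration is nearly balanced. Slides preserve $x\le c_2$, because a node that gains an agent has load at most $p-1$. Since $c_2=p+1$ on $Z$, all but at most $\ell$ nodes of $Z$ have load $p+1$.

If the configuration is not balanced, some node $v$ has load at most $p-1$. The ball of radius $R$ around $v$ contains a node of load $p+1$, by Lemma~\ref{lem:ball} or because $k>pn$. So a candidate exists.
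\end{itemize}

By Lemma~\ref{lem:smooth}, some round of Phase 4 has no candidate. The configuration is balanced in that round, and no agent moves afterwards.

The radius used is $2R-1=4\ell(2t-1)+2t-3\le10\ell t$, and $t\le\lceil n/(n-q)\rceil$ in both cases. If $p>2\ell$ or $q\le n/2$, then $t=2$ and $2R-1=12\ell+1$. The running time is that of at most $3k$ calls of $\Search(\ell)$, plus $O(n+\ell^2)$ rounds.
\end{proof}

Theorems~\ref{thm:residue}, \ref{thm:radius} and \ref{thm:algo} together give our main result. Theorem~\ref{thm:radius} applies because $s\ge\ell$ implies $\ell\le n$.

\begin{theorem}\label{thm:main}
Let $k=pn+q$ with $p\ge1$ and $0\le q<n$, and suppose that $p>2\ell$ or $q\le n/2$.
\begin{enumerate}
\item[(a)] If $\ell\le q\le n-\ell$, then $\gamma\ell-1<d^*(n,k,\ell)\le12\ell+1$.
\item[(b)] Otherwise $d^*(n,k,\ell)>n/(\ell+1)-4$.
\end{enumerate}
\end{theorem}

\section{Approximate balance with a given radius}

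When the radius is too small or the residue is unfavourable, the agents can still reduce the discrepancy. The same procedures do so optimally, up to constants.

\begin{theorem}\label{thm:disc}
Let $d\ge1$ and $k\ge n+\ell$. Consider agents with 1-hop visibility and $d$-hop communication on $\ell$-bounded 1-interval connected graphs with $n$ nodes.
\begin{enumerate}
\item[(a)] Some algorithm terminates in $O(kn^{2\ell+2})$ rounds with discrepancy at most $4\sqrt{\ell/d}+3$, on every such graph and from every initial configuration.
\item[(b)] If $\ell d\le n^2$, then for every algorithm there are such a graph and an initial configuration for which the discrepancy is always at least $\gamma\sqrt{\ell/d}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Run Phase 1, which occupies every node because $k\ge n+\ell$, and flood the IDs of the residents. Give quota $p+1$ to the $q$ nodes with the smallest resident IDs and quota $p$ to the others, and run $\Raise$. The quotas add up to $k$, so Lemma~\ref{lem:quota}(a) gives $D^+=D^-\le\ell$. The configuration is therefore nearly balanced. Now run $\Smooth(R)$ with $R=\lceil d/2\rceil$, which satisfies $2R-1\le d$.

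By Lemma~\ref{lem:smooth}, it suffices to bound the discrepancy in a round without candidates. In that round, the loads of nodes within distance $R$ of each other differ by at most one. Suppose a node $u$ has load $p+1+a$ with $a\ge1$, and take a shortest path from $u$ to a node of load at most $p+1$. The node at distance $i$ along this path has load at least $p+1+a-\lceil i/R\rceil$. So the path has more than $(a-1)R$ edges, and
\[
\ell\ \ge\ \sum_v(x(v)-p-1)^+\ \ge\ R\sum_{j=1}^{a-1}(a-j)\ \ge\ \tfrac12R(a-1)^2 .
\]
Hence $a\le1+\sqrt{2\ell/R}\le1+2\sqrt{\ell/d}$. By the symmetric argument, every load is at least $p-1-2\sqrt{\ell/d}$. The discrepancy is thus at most $4\sqrt{\ell/d}+3$.

(b) Let $h$ be the largest even integer not exceeding $\sqrt{\ell/d}/(2K)$. If $h=0$, the claimed bound is negative. Otherwise, using $d+1\le2d$, we get $Kh^2(d+1)\le\ell\le k$ and $Kh(d+1)\le\sqrt{\ell d}\le n$. So \eqref{eq:param} holds. By Theorem~\ref{thm:radius}, the adversary keeps the discrepancy at least $h/24\ge\gamma\sqrt{\ell/d}-1$.
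\end{proof}

\section{Conclusion}

For deterministic agents with 1-hop visibility that know $n$, $k$ and $\ell$, we determined when $k$-balanced dispersion is a local problem, provided that $p>2\ell$, or that $p\ge1$ and $q\le n/2$. It is local exactly when $k$ is at distance at least $\ell$ from every multiple of $n$, and the required radius is then $\Theta(\ell)$.

Some cases remain open. For $1\le p\le2\ell$ and $n/2<q\le n-\ell$, our radius grows with $n/(n-q)$, and we do not know whether it must. Our algorithms do not cover $k<n$. Their running time is polynomial only for fixed $\ell$, and the residents store a map of one snapshot. It would be interesting to reach the same threshold in time polynomial in $\ell$, or with logarithmic memory.

\begin{thebibliography}{9}

\bibitem{AC} N. Alon, F. R. K. Chung, Explicit construction of linear sized tolerant networks, Discrete Mathematics 72 (1988) 15--19.

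\bibitem{AM} J. Augustine, W. K. Moses Jr., Dispersion of mobile robots: A study of memory-time trade-offs, in: ICDCN, 2018, pp. 1:1--1:10.

\bibitem{GMPS} S. Gilbert, U. Meir, A. Paz, G. Schwartzman, On the complexity of load balancing in dynamic networks, in: SPAA, 2021. arXiv:2105.13194.

\bibitem{GFMS} T. Gotoh, P. Flocchini, T. Masuzawa, N. Santoro, Exploration of dynamic networks: Tight bounds on the number of agents, Journal of Computer and System Sciences 122 (2021) 1--18.

\bibitem{KMS} A. D. Kshemkalyani, A. R. Molla, G. Sharma, Efficient dispersion of mobile robots on dynamic graphs, in: ICDCS, 2020.

\bibitem{KLO} F. Kuhn, N. Lynch, R. Oshman, Distributed computation in dynamic networks, in: STOC, 2010.

\bibitem{MRS} W. K. Moses Jr., A. Redlich, F. Stock, Broadcast via mobile agents in a dynamic network: Interplay of graph properties \& agents, arXiv:2504.05442, 2025.

\bibitem{SKM} A. Saxena, T. Kaur, K. Mondal, Balanced dispersion on time-varying dynamic graphs, arXiv:2410.04050. Preliminary version in ICDCN, 2025.

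\bibitem{SM} A. Saxena, K. Mondal, Exploration on highly dynamic graphs, arXiv:2601.13047, 2026.

\end{thebibliography}

\end{document}
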